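# Contextual Dueling Bandits with Two Separate Regression Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reductions from $K$-armed contextual dueling bandits to online regression select both actions of a duel from one preference model. We ask what happens when the two actions are selected by separate learners, each with its own black-box oracle of square loss regret $R$. If the oracles are trained on the observed outcomes, the optimal cumulative duality gap over $T$ rounds is $\Theta(T^{5/9}R^{4/9})$ for fixed $K\ge3$. If each learner instead reports every outcome as one unit worse for itself than it was, the gap is at most $6\sqrt{KTR}$, which is the rate for a single model. The two biases cancel in the regression guarantee, and they force the learners' strategies to agree without communication. In general zero-sum games with fixed sides, no choice of labels improves on $T^{2/3}$, whereas assigning sides at random restores $\sqrt{KTR}$. With unaltered labels and correlated sampling, the optimal exponents are $1/2$ for duels and $4/7$ for general games.

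## 1 Introduction

Preference feedback is often collected by showing a user the outputs of two different systems, such as two ranking functions or two language models. Both systems can learn from the comparison. They may use different features, architectures and random seeds, however, so neither can reproduce the other's predictions on a new input.

The contextual dueling bandit framework of Dudík et al. [2015] models learning from such comparisons. Under realizability, Saha and Krishnamurthy [2022] reduce it to online regression. Their algorithm, MinMaxDB, turns a predicted preference matrix into a distribution over actions, and draws both actions from that distribution.

Their analysis uses the fact that the two distributions coincide. To discover that an action $c$ beats its strategy, a learner needs duels between $c$ and that strategy. With one model, the learner arranges these duels itself. With two models, it relies on its opponent to play $c$, and the opponent may correctly believe that $c$ is no threat to its own strategy. Both models can then be accurate on the data while one learner remains exploitable. This leads to our question:

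> *Do the two sides of a duel need to share a model in order to learn at the optimal rate?*

We show that they do not, but that black-box learners must then train their oracles on deliberately altered labels.

### 1.1 Our contributions

In round $t$, a context determines a skew-symmetric matrix $P_t\in[-1,1]^{K\times K}$ of expected outcomes. The left learner receives a forecast $Y_t$ of $P_t$ from its oracle and draws an action from a distribution $p_t$. The right learner receives its own forecast $Z_t$ and draws an action from $q_t$. Both observe the two actions and an outcome $o_t\in\{\pm1\}$, where $+1$ means that the left action won. We want each learner to be hard to exploit, so we measure

$$\mathrm{Gap}_T=\mathbb E\sum_{t=1}^T\Big[\max_c\,(P_tp_t)_c+\max_c\,(P_tq_t)_c\Big].$$

When $p_t=q_t$, this is twice the expected best-response regret of Saha and Krishnamurthy.

**Assumption (informal).** Each learner has a well-specified function class and an online square loss oracle for it, with regret at most $R$ on labels in $[-2,2]$.

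**Theorem 1.** *Let each learner play the log-barrier equilibrium of its own forecast, with a suitable common barrier weight. Let the left learner train on $o_t-1$ and the right learner on $o_t+1$. Then*

$$\mathrm{Gap}_T\le 6\sqrt{KTR}.$$

*The learners use no communication and no shared randomness, and the contexts may be adversarial.*

This has the same order in $K$, $T$ and $R$ as the single-oracle bound, which is optimal for finite classes up to logarithmic factors.

**Other contributions.**

**(1)** Altering the labels is necessary. With *honest* labels, meaning $o_t$ itself, two copies of MinMaxDB keep the $\sqrt{KTR}$ best-response regret of their averaged strategy. For the duality gap they guarantee $O((KT)^{5/9}R^{4/9})$, and no honest black-box pair has a better dependence on $T$ and $R$ (Sections 3 and 5).

**(2)** Symmetry is also necessary. In general zero-sum games with fixed sides, the optimal rate is $T^{2/3}R^{1/3}$ whatever labels are used. Tossing a coin for sides restores $\sqrt{KTR}$ (Sections 4.1 and 5).

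**(3)** We determine how much honest learners gain from correlating their actions through shared coins (Section 5 and Appendix B).

In the following summary, an entry $\kappa$ means that the optimal gap of a black-box pair is of order $T^{\kappa}R^{1-\kappa}$ for fixed $K$. We prove all the upper bounds and all the lower bounds with $\kappa>1/2$. The exponent $1/2$ is the usual statistical limit for a single learner.

| | Honest labels | Honest labels, shared coins | Arbitrary labels |
|---|---|---|---|
| Duels | $5/9$ | $1/2$ | $1/2$ |
| Zero-sum games, fixed sides | $2/3$ | $4/7$ | $2/3$ |

### 1.2 Related work

**Contextual dueling bandits.** The closest work is Saha and Krishnamurthy [2022], which builds on Foster and Rakhlin [2020]. Our action distribution is a particular feasible point of their convex program, and inequality (6) below adapts their direct analysis to two distributions. Our $T^{5/9}$ instance perturbs the $3\times3$ matrix that they use to show that evaluating all policies is costly. The sparring algorithm of Dudík et al. [2015] does use two separate learners. It competes with a fixed policy in hindsight, however, and its running time is linear in the number of policies.

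**Learning in zero-sum games.** Bai and Jin [2020] and Xie et al. [2020] bound the cumulative duality gap using common estimates. For a fixed matrix and observed actions, Hait et al. [2026] obtain a last-iterate gap of $\tilde O(K^2/\sqrt t)$, and Y. Zhang [2026] obtains the optimal $\tilde O(\sqrt{K/t})$. Their players need no messages because both compute the same quantities from the same data. That is the ability we remove. Hait et al. also use log-barrier equilibria, and prove that these are multiplicatively stable across epochs. Without observed actions, Fiegel et al. [2026] obtain a last-iterate rate of $\tilde O(t^{-1/4})$. Our guarantees are cumulative and in expectation, and they allow contexts and arbitrary oracles.

**Biased estimation and agreement.** Shifting a label adds a linear term to the square loss. Related terms appear in reward-biased estimation [Kumar and Becker, 1982] and Feel-Good Thompson sampling [T. Zhang, 2022; Li et al., 2024]. There the bias is optimistic and vanishes with the horizon. Ours is pessimistic and constant. In other work, agents reach agreement by exchanging predictions [Collina et al., 2025] or by signalling through actions [Xu et al., 2026]. The mechanism in our lower bounds, persistent disagreement about rarely played actions, is familiar from self-confirming equilibrium [Fudenberg and Levine, 1993].

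## 2 Problem Setup

**Notation.** Let $K\ge2$, and let $\Delta_K$ be the simplex on $[K]$. For a matrix $M$ and a distribution $\mu$ on pairs, write $\mathbb E_\mu M^2=\sum_{a,b}\mu(a,b)M[a,b]^2$. For positive $p,q\in\Delta_K$, let

$$\chi(p,q)=\sum_i\Big(\frac{p_i}{q_i}+\frac{q_i}{p_i}-2\Big)=\sum_i\frac{(p_i-q_i)^2}{p_iq_i}.$$

Every ratio $p_i/q_i$ is at most $2+\chi(p,q)$. If $\chi(p,q)\le1/2$, then every ratio lies in $[1/2,2]$. We repeatedly use the following form of the AM-GM inequality, for $s\ge0$ and $\eta,x,y>0$:

$$\sqrt{\frac sy}-\frac\eta x\le\frac{s}{4\eta}\cdot\frac xy.\tag{1}$$

### 2.1 Online regression oracles

Let $f^\star$ map contexts to matrices in $[-1,1]^{K\times K}$. An oracle receives an input $(x,a,b)$, predicts a value $\hat y\in[-1,1]$, and is then given a label $y$. Querying it on all pairs, without updating it, yields its *forecast* at $x$.

**Assumption 1.** Each oracle has a function class containing $f^\star$. On every sequence of at most $T$ examples with labels in $[-2,2]$, its square loss regret against that class is at most $R$. In particular,

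$$\sum_t\Big[(\hat y_t-y_t)^2-(f^\star(x_t)[a_t,b_t]-y_t)^2\Big]\le R.\tag{2}$$

The two classes may be unrelated and may use different parts of the context. The label range is wider than the range $[-1,1]$ of Saha and Krishnamurthy. For the oracles in Corollary 5, this changes only constants.

In a *duel*, $f^\star(x)$ is skew-symmetric, and we make the forecasts skew-symmetric by querying only pairs $a<b$. An example with $a>b$ is submitted as $(x,b,a)$ with its label negated, and an example with $a=b$ is dropped. This leaves the summands of (2) unchanged. In a *general zero-sum game*, no symmetry is assumed, and the row player maximizes.

### 2.2 Setup and objective

Round $t$ proceeds as follows.

1. The environment chooses $x_t$, possibly depending on earlier rounds. Let $P_t=f^\star(x_t)$.
2. The left learner receives its forecast $Y_t$ and chooses $p_t\in\Delta_K$. The right learner receives $Z_t$ and chooses $q_t\in\Delta_K$.
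3. Actions $a_t\sim p_t$ and $b_t\sim q_t$ are drawn independently. Both learners observe them, together with an outcome $o_t\in\{\pm1\}$ of conditional mean $P_t[a_t,b_t]$.
4. Each learner updates its oracle on $(x_t,a_t,b_t)$ with a label of its choice in $[-2,2]$.

In the *shared coins* variant, the actions in step 3 may be correlated through a fresh common random seed, and $p_t,q_t$ are their marginals.

The learners form a *black-box pair* if $p_t$ is a function of $Y_t$ and the history, and $q_t$ is a function of $Z_t$ and the history. Thus, like MinMaxDB, they see the current context only through a forecast. Our algorithms ignore the history. In our lower bounds it includes all earlier contexts, forecasts, observations and random bits, so the learners may communicate freely between rounds.

**Objective.** Define

$$\mathrm{Gap}(P;p,q)=\max_i(Pq)_i-\min_j(P^\top p)_j\in[0,2],\qquad \mathrm{Gap}_T=\mathbb E\sum_t\mathrm{Gap}(P_t;p_t,q_t).$$

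The gap is the sum of two nonnegative *exploitabilities*: $\mathrm{val}(P)-\min_j(P^\top p)_j$ for $p$, and $\max_i(Pq)_i-\mathrm{val}(P)$ for $q$. For duels the value is zero, and we recover the definition in Section 1.1. The best-response regret of a duel is

$$\mathrm{BR}_T=\mathbb E\sum_t\max_c\tfrac12\big(P_t(p_t+q_t)\big)_c\le\tfrac12\mathrm{Gap}_T .$$

Within a round we drop the index $t$ and write

$$D=Y-Z,\qquad e_Y=\mathbb E_{p\otimes q}(Y-P)^2,\qquad e_Z=\mathbb E_{p\otimes q}(Z-P)^2,\qquad e=e_Y+e_Z.$$

Then $\mathbb E_{p\otimes q}D^2\le2e$, and so $|p^\top Dq|\le\sqrt{2e}$.

Suppose the left label is $o_t-\lambda$ and the right label is $o_t+\lambda$, where $\lambda\in[0,1]$. Given the played entry, the two oracles' summands in (2) have means $(Y-P)^2+2\lambda(Y-P)$ and $(Z-P)^2-2\lambda(Z-P)$ at that entry. When we add them, the linear terms in $P$ cancel, leaving

$$\mathbb E\sum_t\big[e_t+2\lambda\,p_t^\top D_tq_t\big]\le2R.\tag{3}$$

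## 3 Warm up: Honest Labels

Fix $\eta>0$. The *barrier equilibrium* of a skew-symmetric matrix $Y$ is the positive vector $p\in\Delta_K$ satisfying

$$(Yp)_i+\frac{\eta}{p_i}=K\eta\qquad\text{for all }i.\tag{4}$$

Appendix A shows that it exists, and (5) below shows that it is unique. It is feasible for the MinMaxDB program with $\gamma=2/\eta$.

The first claim of the next lemma is a form of the standard monotonicity identity for central paths.

**Lemma 2.** *Let $P,Y,Z$ be skew-symmetric, and let $p,q$ be barrier equilibria of $Y,Z$. Then*

$$p^\top Dq=\eta\,\chi(p,q),\tag{5}$$

*and for every action $c$,*

$$(Pp)_c\le K\eta-\frac\eta{p_c}+\sqrt{\frac{e_Y}{q_c}},\qquad (Pq)_c\le K\eta-\frac\eta{q_c}+\sqrt{\frac{e_Z}{p_c}}.\tag{6}$$

*Proof.* Averaging (4) under $q$ gives $p^\top Yq=-q^\top Yp=\eta(\sum_iq_i/p_i-K)$. Averaging the equations for $Z$ under $p$ gives $p^\top Zq=\eta(K-\sum_ip_i/q_i)$. Subtracting proves (5).

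By Jensen's inequality and the skew-symmetry of $P-Y$,

$$((P-Y)p)_c^2\le\sum_ap_a(P-Y)[a,c]^2\le e_Y/q_c.$$

Together with (4), this gives the first bound in (6). The second is symmetric. ∎

Inequality (6) shows the difficulty. A learner's margin against $c$ depends on how often it plays $c$, while its estimation error depends on how often its opponent does.

**Theorem 3.** *In a duel, let both learners play barrier equilibria and use honest labels.*

*(a) With $\eta=\sqrt{R/(4KT)}$, we have $\mathrm{BR}_T\le\sqrt{KTR}$.*

*(b) With $\eta=(R/(KT))^{4/9}$, we have $\mathrm{Gap}_T\le6(KT)^{5/9}R^{4/9}$.*

*Proof.* By (3) with $\lambda=0$, we have $\mathbb E\sum_te_t\le2R$.

(a) In (6), use $\sqrt{e_Y/q_c}\le\eta/q_c+e_Y/(4\eta)$ and the analogous bound for $e_Z$. Add the two inequalities for the same $c$. The reciprocal terms cancel, leaving

$$\tfrac12(P(p+q))_c\le K\eta+e/(8\eta).$$

Summing over rounds gives the claim.

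(b) If $K\eta>1$, the claimed bound exceeds $2T$, so assume $K\eta\le1$. Then (4) gives $1/q_c\le2/\eta$, and (5) gives $p_c/q_c\le2+\sqrt{2e}/\eta$. We can either apply (1) or drop the negative term, so

$$\sqrt{\frac{e_Y}{q_c}}-\frac\eta{p_c}\le\frac{e_Y}{2\eta}+\min\Big\{\frac{\sqrt2\,e^{3/2}}{4\eta^2},\sqrt{\frac{2e}\eta}\Big\}\le\frac{e_Y}{2\eta}+\frac{e}{\sqrt2\,\eta^{5/4}}.$$

The last step bounds the minimum by the geometric mean. Adding the same bound for the right learner yields

$$\mathrm{Gap}(P;p,q)\le2K\eta+2e\,\eta^{-5/4}.$$

Hence $\mathrm{Gap}_T\le2K\eta T+4R\eta^{-5/4}$, which is the stated bound. ∎

Section 5 shows that the exponent $5/9$ cannot be improved by changing how actions are selected.

## 4 Main Result: Shifted Labels

Identity (5) says that whenever the strategies differ, each learner rates its own prospects in the duel higher than its opponent rates them. The excess is exactly $\eta$ times the divergence between the strategies. This excess is also the extra term in (3). Shifting the labels therefore charges any disagreement between the strategies to the oracles' regret.

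> **Algorithm 1** (run separately by each learner)
>
> **Input:** a weight $\eta>0$ and a regression oracle.
>
> For $t=1,\dots,T$:
> 1. Obtain the oracle's forecast at $x_t$ and compute its barrier equilibrium (4).
> 2. Draw an action from it, and observe $(a_t,b_t,o_t)$.
> 3. Update the oracle on $(x_t,a_t,b_t)$, with label $o_t-1$ if playing left and $o_t+1$ if playing right.

The following is the precise form of Theorem 1.

**Theorem 4.** *In a duel under Assumption 1, let both learners run Algorithm 1 with $\eta=\sqrt{2R/(KT)}$. Then*

$$\mathrm{Gap}_T\le4\sqrt{2KTR},\qquad \mathbb E\sum_t\chi(p_t,q_t)\le\sqrt{KTR/2},\qquad\mathbb E\sum_te_t\le2R.$$

*Proof.* Substituting (5) into (3) with $\lambda=1$ gives

$$\mathbb E\sum_t\big[e_t+2\eta\,\chi(p_t,q_t)\big]\le2R.\tag{7}$$

Both terms are nonnegative, which proves the last two claims.

Fix a round and write $\chi=\chi(p,q)$. If $\chi\le1/2$, all ratios are at most $2$, so (6) and (1) give $\mathrm{Gap}(P;p,q)\le2K\eta+e/(2\eta)$. If $\chi>1/2$, then $\mathrm{Gap}(P;p,q)\le2<4\chi$. In both cases,

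$$\mathrm{Gap}(P;p,q)\le2K\eta+\frac2\eta\,(e+2\eta\chi).$$

By (7), $\mathrm{Gap}_T\le2K\eta T+4R/\eta=4\sqrt{2KTR}$. ∎

Although every label is wrong by a constant, the forecasts obey the same error bound as under honest training. In addition, the two strategies agree coordinatewise within a factor of two in all but $O(\sqrt{KTR})$ rounds, in expectation.

**Corollary 5.** *If both classes have at most $N$ elements, then $\mathrm{Gap}_T=O(\sqrt{KT\log N})$ is achievable. If each class is linear in its own features of dimension at most $d$, with features and parameters in the unit ball, then $\mathrm{Gap}_T=O(\sqrt{dKT\log T})$ is achievable.*

*Proof.* For predictions in $[-1,1]$ and labels in $[-2,2]$, the square loss is $\frac1{18}$-exp-concave. Exponential weights therefore has regret at most $18\log N$ [Cesa-Bianchi and Lugosi, 2006, Chapter 3], and Online Newton Step has regret $O(d\log T)$ [Hazan et al., 2007]. ∎

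**Remark 1 (Computation).** It suffices to solve the convex, strictly feasible system $(Yp)_i+\eta/p_i\le K\eta+\sigma$, with $\sigma=\eta^2$ and $\eta\le1$. Then (5) becomes $\eta\chi\le p^\top Dq+2\sigma$, and each bound in (6) increases by $\sigma$. This adds at most $10\eta T$ to $\mathrm{Gap}_T$. The overhead per round is thus $\mathrm{poly}(K,\log(1/\eta))$.

**Remark 2 (Many learners).** Suppose the environment matches two of $n$ learners in each round, and each learner trains on its own duels. Then (7) holds with the sum $\sum_kR_k$ of the oracle regrets in place of $2R$. Retuning $\eta$ gives $\mathrm{Gap}_T\le4\sqrt{KT\sum_kR_k}$.

### 4.1 General zero-sum games

Without symmetry, each learner computes a strategy for both sides. From $Y$, the first learner computes positive $p,\tilde q\in\Delta_K$ and $v=p^\top Y\tilde q$. From $Z$, the second computes positive $\tilde p,q\in\Delta_K$ and $w=\tilde p^\top Zq$. These are chosen so that, for all $i,j$,

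$$\begin{aligned}(Y\tilde q)_i+\eta/p_i&=v+K\eta,&\qquad-(Y^\top p)_j+\eta/\tilde q_j&=-v+K\eta,\\ (Zq)_i+\eta/\tilde p_i&=w+K\eta,&-(Z^\top\tilde p)_j+\eta/q_j&=-w+K\eta.\end{aligned}\tag{8}$$

With *fixed sides*, the pair $(p,q)$ is played. With *random sides*, a fair coin tossed after the context is chosen decides who plays rows, so the played pair is $(p,q)$ or $(\tilde p,\tilde q)$. In this setting, let $\chi=\chi(p,\tilde p)+\chi(q,\tilde q)$.

**Lemma 6.** *We have*

$$p^\top Dq-\tilde p^\top D\tilde q=\eta\chi,\tag{9}$$

$$\mathrm{Gap}(P;p,q)\le\sqrt{2e}+\eta\sum_i\Big(\frac{p_i}{\tilde p_i}+\frac{q_i}{\tilde q_i}\Big)+\max_i\Big[\sqrt{\frac{e_Z}{p_i}}-\frac\eta{\tilde p_i}\Big]+\max_j\Big[\sqrt{\frac{e_Y}{q_j}}-\frac\eta{\tilde q_j}\Big].\tag{10}$$

*If $\chi\le1/2$, then $\mathrm{Gap}(P;p,q)\le5K\eta+e/\eta$.*

*Proof.* Average the four equations of (8), in reading order, under $\tilde p,q,p,\tilde q$. Their sum is (9). The sum of the second and third alone gives

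$$w-v+2K\eta=-p^\top Dq+\eta\sum_i(p_i/\tilde p_i+q_i/\tilde q_i).$$

Before averaging, the same two equations give

$$(Pq)_i-(P^\top p)_j=w-v+2K\eta+\Big[((P-Z)q)_i-\frac\eta{\tilde p_i}\Big]+\Big[((Y-P)^\top p)_j-\frac\eta{\tilde q_j}\Big].$$

Jensen's inequality, applied as in Lemma 2, now proves (10). If $\chi\le1/2$, all ratios are at most $2$. By (1), the right side of (10) is then at most $(\eta+\frac e{2\eta})+4K\eta+\frac e{2\eta}$. ∎

**Theorem 7.** *Consider a general zero-sum game in which the learners play according to (8).*

*(a) With random sides, let the current row player train on $o_t-1$ and the column player on $o_t+1$. With $\eta=\sqrt{R/(KT)}$, we have $\mathrm{Gap}_T\le13\sqrt{KTR}$.*

*(b) With fixed sides, honest labels and $\eta=4(R/(KT))^{1/3}$, we have $\mathrm{Gap}_T\le37(KT)^{2/3}R^{1/3}$.*

*Proof.* (a) Define $\tilde e$ like $e$, but under $\tilde p\otimes\tilde q$. By the calculation behind (3), and by (9), the two oracles' total excess loss in the round has mean

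$$\ell=\tfrac12(e+2p^\top Dq)+\tfrac12(\tilde e-2\tilde p^\top D\tilde q)=\tfrac12(e+\tilde e)+\eta\chi.$$

Hence $\mathbb E\sum_t\ell_t\le2R$. Lemma 6 and the bound $\mathrm{Gap}\le2$ give $\mathrm{Gap}(P;p,q)\le5K\eta+e/\eta+4\chi$. Exchanging the learners gives the same bound for $(\tilde p,\tilde q)$, with $\tilde e$ in place of $e$. The expected gap in the round is therefore at most $5K\eta+4\ell/\eta$, and $\mathrm{Gap}_T\le5K\eta T+8R/\eta$.

(b) We have $\sum_i\tilde p_i^2/p_i=1+\sum_i(\tilde p_i-p_i)^2/p_i\le1+\chi(p,\tilde p)$, and likewise for $\tilde q$. Cauchy–Schwarz then gives $|\tilde p^\top D\tilde q|\le\sqrt{2e}\,(1+\chi/2)$. By (9),

$$\eta\chi\le\sqrt{2e}\,(2+\chi/2).$$

If $e\le\eta^2/50$, this forces $\chi\le4/9$, and Lemma 6 bounds the gap by $6K\eta$. Otherwise the gap is at most $2\le100e/\eta^2$. Thus $\mathrm{Gap}_T\le6K\eta T+200R/\eta^2$. ∎

## 5 Discussion: Barriers for Honest Labels and for Fixed Sides

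We now prove the matching lower bounds. They hold even when the right oracle is always exactly correct and every game has a pure equilibrium.

**Theorem 8.** *Let $16\le R\le T$. In each case below, every black-box pair has an instance satisfying Assumption 1 on which the stated bound holds.*

*(a) Duels with $K\ge3$, honest labels and independent sampling: $\mathrm{Gap}_T\ge T^{5/9}R^{4/9}/192$.*

*(b) Fixed sides, honest labels and shared coins: $\mathrm{Gap}_T\ge T^{4/7}R^{3/7}/324$.*

*(c) Fixed sides, arbitrary labels and independent sampling: $\mathrm{Gap}_T\ge T^{2/3}R^{1/3}/16$.*

*In (a) and (b), the contexts are i.i.d. and the instance does not depend on the learners.*

**The construction.** Fix two matrices $Y,Z$. There are three contexts, and both function classes are $\{f^\star\}$.

| Context | $f^\star$ | Left forecast | Right forecast |
|---|---|---|---|
| 1 | $Y$ | $Y$ | $Y$ |
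| 2 | $Z$ | $Z$ | $Z$ |
| 3 | $Z$ | $Y$ if $t\le\tau$, then $Z$ | $Z$ |

Here $L_t$ is the left oracle's cumulative excess loss, as in (2), and $\tau$ is the first round with $L_\tau>R-8$. One example adds at most $8$ to $L_t$, and nothing is added after $\tau$. So Assumption 1 holds on every sequence.

Given the history before round $t$, let $p$ be the left learner's response to the forecast $Y$, and let $q$ be the right learner's response to $Z$. Let $\alpha$ be the exploitability of $p$ in $Y$, and $\beta$ that of $q$ in $Z$. The gap is at least $\alpha$ in context 1 and at least $\beta$ in context 2. In context 3, the learners play $(p,q)$ as long as $t\le\tau$.

**Lemma 9.** *Assume honest labels. Let $r>0$ and $0<\delta\le1/3$ satisfy $160\,r^3\delta^2T\le R$. Suppose that for all $p,q$, and every permitted joint law $\mu$ with these marginals,*

$$\text{(i)}\ \ \mathrm{Gap}(Z;p,q)\ge r-2\alpha/\delta,\qquad\text{(ii)}\ \ \mathbb E_\mu(Y-Z)^2\le8r^2(\alpha+\beta+r\delta).$$

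*If the contexts are i.i.d. with probabilities $(\frac{1-\delta}2,\frac{1-\delta}2,\delta)$, then $\mathrm{Gap}_T\ge r\delta T/12$.*

*Proof.* Suppose that $\mathrm{Gap}_T<r\delta T/12$. Contexts 1 and 2 each have probability at least $1/3$, so $\mathbb E\sum_t(\alpha_t+\beta_t)<r\delta T/4$.

Let $d_t$ be the left oracle's error at the played entry, and let $V_t=\sum_{s\le t}d_s^2$. By (ii),

$$\mathbb EV_T\le\delta\cdot8r^2\cdot\tfrac54r\delta T\le R/16.$$

Since the labels are honest, $L_t=V_t+N_t$, where $N_t=2\sum_{s\le t}d_s(P_s[a_s,b_s]-o_s)$ is a martingale with $\mathbb EN_T^2\le4\mathbb EV_T$. As $R-8\ge R/2$, the inequalities of Markov and Doob give

$$\Pr(\tau\le T)\le\Pr\big(V_T\ge\tfrac R4\big)+\Pr\big(\max_{t\le T}N_t\ge\tfrac R4\big)\le\Big(\frac4R+\frac{64}{R^2}\Big)\mathbb EV_T\le\frac12.$$

The event $\{t\le\tau\}$ is determined before round $t$. On it, by (i), the conditional expected gap is at least

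$$\frac\alpha3+\max\{0,r\delta-2\alpha\}\ge\frac\alpha3+\frac{r\delta-2\alpha}6=\frac{r\delta}6.$$

Hence $\mathrm{Gap}_T\ge r\delta T/12$, a contradiction. ∎

*Proof of Theorem 8.* We use three actions in (a) and two in (b) and (c). For larger $K$, duplicate the last action and apply the argument to the total probability of its copies.

(a) Let $r=\frac12(R/T)^{1/9}$, $\delta=r^3$, and

$$Y=\begin{pmatrix}0&\delta&r\\-\delta&0&1\\-r&-1&0\end{pmatrix},\qquad Z=\begin{pmatrix}0&-\delta&-r\\\delta&0&1\\r&-1&0\end{pmatrix}.$$

The Condorcet winner is action 1 under $Y$ and action 2 under $Z$. Under $Z$, action 3 exploits action 1. The right learner has little reason to play it, because it loses badly to action 2.

The first two rows of $Y$ and the second row of $Z$ give

$$\delta p_2+rp_3\le\alpha,\qquad p_3\le\alpha+\delta,\qquad\delta q_1+q_3\le\beta.$$

Condition (i) holds because

$$\mathrm{Gap}(Z;p,q)\ge(Zp)_3=r-(1+r)p_2-rp_3\ge r-2\alpha/\delta.$$

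Also $p_3q_1+p_1q_3\le\alpha+\delta q_1+q_3\le\alpha+\beta$. Therefore

$$\mathbb E_{p\otimes q}(Y-Z)^2\le4\delta^2+4r^2(p_3q_1+p_1q_3)\le4r^2(r\delta+\alpha+\beta),$$

which implies (ii). Lemma 9 gives $\mathrm{Gap}_T\ge r^4T/12$.

(b) Let $r=\frac13(R/T)^{1/7}$, $\delta=r^2$, and

$$Y=\begin{pmatrix}0&r\\-\delta&1\end{pmatrix},\qquad Z=\begin{pmatrix}0&-r\\\delta&1\end{pmatrix}.$$

The values of these games are $0$ and $\delta$, so $\alpha\ge\delta p_2$ and $\beta\ge(1-\delta)q_2\ge q_2/2$. Condition (i) follows from $\mathrm{Gap}(Z;p,q)\ge\delta+rp_1-p_2\ge r-2p_2$. For every joint law $\mu$,

$$\mathbb E_\mu(Y-Z)^2\le4\delta^2p_2+4r^2q_2\le8r^2(\alpha+\beta).$$

Lemma 9 gives $\mathrm{Gap}_T\ge r^3T/12$.

(c) Let $\varepsilon=\frac18(R/T)^{1/3}$ and

$$Y=\begin{pmatrix}0&-1/2\\1/2&-1\end{pmatrix},\qquad Z=\begin{pmatrix}0&-1/2\\1/2&1\end{pmatrix}.$$

The values are $-1/2$ and $1/2$. Thus $\alpha\ge p_2/2$, $\beta\ge q_2/2$ and $\mathrm{Gap}(Z;p,q)\ge1-3p_2/2$.

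The environment chooses context 1 if $p_2>2\varepsilon$, and otherwise context 2 if $q_2>2\varepsilon$. In the remaining case it chooses context 3 with probability $2\varepsilon$, and context 1 otherwise. In every case the conditional expected gap is at least $\varepsilon$ while $t\le\tau$.

Whatever the labels are, $L_t$ changes only when the context is 3 and the entry $(2,2)$ is played. This has probability at most $8\varepsilon^3$ per round, and each occurrence adds at most $8$. The event $\{\tau\le T\}$ requires at least $R/16$ occurrences, so its probability is at most $128\varepsilon^3T/R=1/4$. Hence $\mathrm{Gap}_T\ge\varepsilon T/2$. ∎

These lower bounds concern black-box pairs that update once per round on the played example. They do not cover learners that inspect their function classes or train on synthetic inputs. We also do not claim the optimal dependence on $K$, except in the $\sqrt{KTR}$ bounds. One combination remains open: with fixed sides, shared coins and arbitrary labels together, our results only place the exponent between $1/2$ and $4/7$.

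# Supplementary Material

## A Appendix for Sections 3 and 4: Existence of Barrier Equilibria

For $u\in\mathbb R^K$, let $g(u)$ be the unique maximizer of $u^\top p+\eta\sum_i\log p_i$ over $\Delta_K$. The map $g$ is continuous. The maximizer $p=g(u)$ is positive, and $u_i+\eta/p_i$ does not depend on $i$. Averaging under $p$ shows that this common value is $u^\top p+K\eta$.

By Brouwer's theorem, the map $p\mapsto g(Yp)$ has a fixed point. If $Y$ is skew-symmetric, then $p^\top Yp=0$, which gives (4). For general $Y$, a fixed point of $(p,\tilde q)\mapsto(g(Y\tilde q),g(-Y^\top p))$ gives the first line of (8). The same argument for $Z$ gives the second line.

## B Appendix for Section 5: Upper Bounds with Shared Coins

The learners compute $p$ and $q$ as before, use honest labels, and change only how they sample. A shared fair coin selects either independent sampling or the following coupling $\nu$.

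Let $I,J$ be uniform on $[K]$ and let $U$ be uniform on $[0,1]$, all independent and shared. The left learner plays $I$ if $U\le Kp_I$. Otherwise it samples with probabilities proportional to $(p_i-1/K)_+$. The right learner does the same with $J$, $q$ and the same $U$. The marginals are $p$ and $q$, and

$$\nu(i,j)\ge K^{-2}\min\{1,Kp_i,Kq_j\},\qquad\text{so}\qquad\frac1{\nu(i,j)}\le K\Big(K+\frac1{p_i}+\frac1{q_j}\Big).$$

By Cauchy–Schwarz, for every matrix $M$ and all $u,u'\in\Delta_K$,

$$(u^\top Mu')^2\le K\,\mathbb E_\nu M^2\cdot\Big(K+\sum_i\frac{u_i}{p_i}+\sum_j\frac{u'_j}{q_j}\Big).\tag{11}$$

**Theorem 10.** *Under this sampling scheme:*

*(a) In duels, $\eta=\sqrt{R/T}$ gives $\mathrm{Gap}_T\le11K\sqrt{TR}$.*

*(b) In general zero-sum games with fixed sides, $\eta=(R/T)^{3/7}$ gives $\mathrm{Gap}_T\le55K\,T^{4/7}R^{3/7}$.*

*Proof.* We may assume $K\eta\le1$, since otherwise both bounds exceed $2T$. Put

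$$z=\frac1\eta\Big(e+\mathbb E_\nu(Y-P)^2+\mathbb E_\nu(Z-P)^2\Big).$$

The played pair has law $\frac12(p\otimes q+\nu)$, so (2) gives $\mathbb E\sum_tz_t\le4R/\eta$. Also $\sqrt{2e}\le\eta+z/2$.

(a) Apply (11) to $P-Y$, with $u$ the point mass at $c$ and $u'=p$. By AM-GM,

$$((P-Y)p)_c\le\eta\Big(K+\frac1{p_c}+\sum_i\frac{p_i}{q_i}\Big)+\frac{Kz}4.$$

By (4), $(Pp)_c\le2K\eta+\eta\sum_ip_i/q_i+Kz/4$. Now apply (11) to $P-Z$, with $u=q$ and $u'$ the point mass at $c$. By skew-symmetry, $(Pq)_c\le2K\eta+\eta\sum_iq_i/p_i+Kz/4$. Since $\eta\chi(p,q)\le\sqrt{2e}$ by (5),

$$\mathrm{Gap}(P;p,q)\le6K\eta+\eta\chi(p,q)+Kz/2\le7K\eta+Kz.$$

Summing over rounds proves (a).

(b) Let $\chi=\chi(p,\tilde p)+\chi(q,\tilde q)$ and $S=4K+\chi$. Then $S$ is the sum of all the ratios $p_i/\tilde p_i$, $\tilde p_i/p_i$, $q_i/\tilde q_i$ and $\tilde q_i/q_i$. By (11) and AM-GM,

$$|\tilde p^\top D\tilde q|\le\sqrt{2K\eta z\,(5K+\chi)}\le\tfrac\eta2(5K+\chi)+Kz.$$

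Substituting in (9) and rearranging gives $\eta\chi\le6K\eta+3Kz$. Hence $\eta S\le10K\eta+3Kz$, and the first two terms of (10) total at most $11K\eta+4Kz$.

By (8), $\eta/p_i\le3$ and $\eta/q_j\le3$. Applying (1), or dropping the negative term, each maximum in (10) is at most

$$\min\Big\{\frac{zS}4,2\sqrt z\Big\}\le\frac52Kz+\min\Big\{\frac{Kz^2}\eta,2\sqrt z\Big\}\le\frac52Kz+\Big(\frac{4K}\eta\Big)^{1/3}z.$$

The last step uses $\min\{A,B\}\le A^{1/3}B^{2/3}$. Since $(4K)^{1/3}\le K$ and $\eta\le1$,

$$\mathrm{Gap}(P;p,q)\le11K\eta+11K\eta^{-1/3}z.$$

Therefore $\mathrm{Gap}_T\le11K\eta T+44KR\eta^{-4/3}=55K\,T^{4/7}R^{3/7}$. ∎
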